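# Whether the Normal Form Determines the Equilibrium Payoffs of a Borel Game Is Independent of ZFC

Claude

*Autonomous unpublished manuscript*

January 2027. *Keywords:* Game isomorphism, normal form, duplicate strategy. *Classifications:* MSC 91A18, 03E35; JEL C72, C73.

**Abstract.** This paper asks whether mixed-strategy equilibrium payoffs are invariant to the utility-preserving isomorphisms of Streufert's category **Gm**. It considers Borel games, which have finitely many players, countably many information sets, standard Borel action sets, and bounded Borel payoffs. The question is equivalent to asking whether the normal form determines the equilibrium payoffs of an infinite-horizon Borel game with perfect recall and two actions at each move. If ZFC is consistent, it cannot answer either question. Under Carlson's measure-extension axiom, the answer is yes. Under Martin's axiom, a single $m$-player normal form is compatible with the equilibrium-payoff set of every $m$-player Borel game with payoffs in $[0,1]$. Further, deleting Borel sets of duplicate strategies always preserves equilibrium payoffs iff every $\mathbf\Delta^1_2$ set is Lebesgue measurable. In contrast, ZFC proves invariance when payoffs are continuous, and it proves invariance to utility-preserving **Gm** isomorphisms when the tree is countable.

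## 1. Introduction

### 1.1. Overview

Two games which differ only in the names of their parts ought to have the same equilibria. For finite games this is immediate. This paper shows that for infinite games with Borel payoffs, the usual axioms of set theory (ZFC), if consistent, can neither prove it nor refute it.

For an example, suppose that on each day $n=1,2,\dots$ a seeker and a hider each name one of $k_n$ boxes. Neither ever observes the other. The seeker wins iff they name the same box on infinitely many days. By the Borel–Cantelli lemmas, the seeker can win with probability one if $k_n=2n$, and the hider can win with probability one if $k_n=2^n$. Yet Proposition 3.2 shows that, under the continuum hypothesis, renaming pure strategies turns one game's payoff table into the other's.

The general setting is the class of Borel games (Definition 2.1). The *invariance principle* says that Borel games related by a utility-preserving **Gm** isomorphism have the same mixed-strategy equilibrium payoffs. Proposition 2.3 shows that this is equivalent to the normal form determining those payoffs. Theorem 3.1 states that the principle is independent of ZFC. Three further theorems give the details.

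[1] Under Martin's axiom, the principle fails drastically. For each $m\ge2$, the games sharing one fixed normal form realize the equilibrium-payoff set of every $m$-player Borel game with payoffs in $[0,1]$ (Theorem 3.3).

[2] If Lebesgue measure can be extended to any countable family of sets, the principle holds. Indeed the reduced normal form then determines the mixed extension up to equivalence (Theorem 3.4).

[3] Set theory matters even when nothing is renamed. Deleting Borel sets of strategies which duplicate retained strategies always preserves equilibrium payoffs iff every $\mathbf\Delta^1_2$ set of reals is Lebesgue measurable (Theorem 4.1).

### 1.2. Placement in Literature

Streufert 2026 defines **Gm** and characterizes its isomorphisms. Streufert 2021 shows that they preserve Nash and subgame-perfect equilibrium. Because the isomorphisms are ordinal, those results concern pure strategies. The present paper concerns mixed strategies.

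The view that the normal form suffices for analyzing a game goes back to von Neumann and Morgenstern 1944, and it is central to Kohlberg and Mertens 1986. Thompson 1952, Elmes and Reny 1994, and Battigalli, Leonetti, and Maccheroni 2020 characterize when two finite games have the same reduced normal form. In that finite setting, invariance is at issue only for refinements. Here it is at issue for Nash equilibrium itself, and for the value of a zero-sum game.

The closest earlier work on set theory and mixed strategies appears to be Fey 2024 and Prikry and Sudderth 2016. Fey 2024 shows that, under a weakened measurability requirement, it is undecidable whether the two expected utilities in a bounded zero-sum game can have a positive sum. Relatedly, the equality of iterated integrals of bounded nonmeasurable functions is independent of ZFC (Sierpiński 1920, Friedman 1980, Freiling 1986). In contrast, the payoffs here are jointly Borel, so expected utility within each game is unambiguous. Prikry and Sudderth 2016 use descriptive set theory to study the measurability of the upper value in a parametrized family of games. In contrast, Theorem 4.1 compares one game with its own reduction.

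The set-theoretic tools below are not new. Proposition 3.2 adapts the standard argument by which the continuum hypothesis yields isomorphisms between reduced products (Jónsson and Olin 1968; De Bondt, Farah, and Vignati 2023, Proposition 6). Theorem 3.3 combines a back-and-forth argument with results in Martin and Solovay 1970. The axiom of Theorem 3.4 is from Carlson 1984.

### 1.3. Motivation and related research

Streufert 2026 (Section 1.3) proposes using isomorphisms to identify the "substance" of game theory, and asks when a translation between two styles of game is correct. Mixed equilibrium is the concept one would most like to certify as substantial, and the passage to the normal form is the oldest such translation. Both become delicate in **Gm**, because its games can be infinite while its isomorphisms are bare bijections.

The results favor the tree over the normal form. A countable tree supplies its own measurable structure, so its utility-preserving isomorphisms provably preserve equilibrium (Proposition 5.1). The normal form discards that structure, and ZFC cannot determine whether the loss matters. One could respond by adding $\sigma$-algebras to the normal form and admitting only Borel isomorphisms. Theorem 4.1 shows that the passage to the *reduced* normal form would still depend on set theory.

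Two questions are left open. The first is whether the invariance principle implies the measure-extension axiom. The second is whether ZFC proves normal-form invariance when all past actions are observed, as in the Blackwell games of Martin 1998.

### 1.4. Organization

Section 2 defines the invariance principle, and Section 3 shows that it is independent. Section 4 concerns duplicate strategies. Section 5 collects cases which ZFC decides. Appendices A–D contain the proofs for Sections 2–5, respectively.

## 2. Definition of Invariance

### 2.1. Games and exact isomorphisms

A **Gm** game $\Gamma=(X,E,\mathcal H,\lambda,\kappa,U)$ has a tree $(X,E)$ and a partition $\mathcal H$ of its decision nodes into information sets. The function $\lambda$ labels edges with actions, $\kappa$ assigns decision nodes to players, and $U$ assigns utility vectors to runs (Streufert 2026, Definition 3.1). Throughout, the player set is $I=\{1,\dots,m\}$ with $m\ge2$, and $U$ is bounded.

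Let $F(H)$ be the set of actions feasible at the information set $H$. Player $i$'s *strategy set* $S_i$ is the product of $F(H)$ over her information sets. Each $s\in S=\prod_iS_i$ determines a run, and $u(s)\in\mathbb R^m$ denotes that run's utility vector.

A **Gm** isomorphism is a tree isomorphism $\tau$ which induces bijections between information sets, between the feasible sets of corresponding information sets, between players, and between runs, and which preserves each player's ordering of the runs (Streufert 2026, Propositions 4.3 and 4.4). Mixed equilibria depend on cardinal utility even in finite games. Accordingly, call an isomorphism *exact* iff it fixes each player and preserves each run's utility vector. The action bijections of an exact isomorphism assemble into bijections $\varphi_i{:}\,S_i\to S_i'$ such that
$$u'(\varphi_1(s_1),\dots,\varphi_m(s_m))=u(s)\quad\text{for all }s\in S.\tag{1}$$

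### 2.2. Borel games and normal forms

**Definition 2.1.** A **Borel game** is a game with countably many information sets, together with a standard Borel $\sigma$-algebra on each $F(H)$, such that $u$ is Borel. A **countable game** is a Borel game with countably many nodes.

In a countable game each $F(H)$ is countable, so the $\sigma$-algebras involve no choice.

A *normal form* is a tuple $N=(\langle S_i\rangle_{i\in I},u)$ of nonempty sets and a bounded function $u{:}\,S\to\mathbb R^m$. It is *Borel* iff each $S_i$ is a standard Borel space and $u$ is Borel. Terms defined for normal forms will be applied to games through their normal forms.

An *isomorphism* of normal forms is a tuple of bijections satisfying (1). More generally, an *equivalence* is a tuple of relations $\rho_i\subseteq S_i\times S_i'$, each projecting onto both $S_i$ and $S_i'$, such that
$$(\forall i)\ (s_i,s_i')\in\rho_i\quad\text{implies}\quad u(s)=u'(s').$$
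No measurability is required. Strategies $s_i$ and $t_i$ are *duplicates* iff $u(s_i,\cdot)=u(t_i,\cdot)$, and identifying duplicates yields the *reduced normal form*. If $(s_i,s_i')$ and $(t_i,t_i')$ belong to $\rho_i$, then $s_i,t_i$ are duplicates iff $s_i',t_i'$ are. Hence two normal forms are equivalent iff their reduced normal forms are isomorphic.

For a Borel normal form $N$, let $\Delta(S_i)$ be the set of Borel probability measures on $S_i$, and extend $u$ by integrating over product measures. The result is the *mixed extension* of $N$. Let $\mathrm{Eq}(N)\subseteq\mathbb R^m$ be its set of Nash-equilibrium payoff vectors. In a two-player constant-sum form, the *lower* and *upper values* are $\sup_{\sigma_1}\inf_{\sigma_2}u_1$ and $\inf_{\sigma_2}\sup_{\sigma_1}u_1$. When they agree, they are the *value*.

**Definition 2.2.** Two Borel normal forms are **mixed-equivalent** iff their mixed extensions are equivalent.

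Under such an equivalence, related profiles give the same payoffs, and they offer each player the same set of deviation payoffs. So mixed-equivalent forms have the same equilibrium payoffs, the same $\varepsilon$-equilibrium payoffs, and the same lower and upper values. Equivalence and mixed equivalence are transitive, since relations can be composed.

### 2.3. One-shot games and blind games

The *one-shot game* of a Borel normal form $N$ lets players $1,\dots,m$ move once, in order. Each has a single information set, with feasible set $S_i$. This is a Borel game whose normal form is $N$.

In a *blind game*, the players move in rotation forever. Player $i$ takes her $n$-th action from a finite set $B_{i,n}$ with at least two elements, and her information sets record exactly her own past actions. A *plan* for $i$ is a member of $\prod_nB_{i,n}$. Runs correspond to profiles of plans, and utility is a bounded Borel function of these profiles. Thus plans and utilities constitute a Borel normal form, called the *plan form*. A blind game is a countable game with perfect recall. It is *binary* iff every $B_{i,n}$ is $\{0,1\}$.

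### 2.4. The invariance principle

**Proposition 2.3.** *The following are equivalent in ZFC.*

(P1) *Exactly isomorphic Borel games have the same equilibrium payoffs.*

(P2) *Binary blind games with isomorphic normal forms have the same equilibrium payoffs.*

(P3) *Equivalent Borel normal forms have the same equilibrium payoffs.* (Proof A.4.)

Call any of these the **invariance principle**. Note that (P3) implies normal-form invariance for all Borel games. So (P2) is unaffected if binary blind games are replaced by any larger class of Borel games.

## 3. Independence

### 3.1. Three hypotheses

Let $\mathfrak c$ be the cardinality of the continuum. Let $C=\{0,1\}^{\mathbb N}$, with the fair-coin measure $\mu$. Let $\mathrm{Leb}$ be Lebesgue measure on $[0,1]$.

The *continuum hypothesis* (CH) says $\mathfrak c=\aleph_1$. *Martin's axiom* (MA) follows from CH, and it is also relatively consistent with the negation of CH. It will be used only through two consequences (Martin and Solovay 1970).

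(M1) A union of fewer than $\mathfrak c$ $\mu$-null sets is $\mu$-null.

(M2) If $T\subseteq C$ and $|T|<\mathfrak c$, then every subset of $T$ is the intersection of $T$ with a $G_\delta$ set.

The *measure-extension axiom* (ME) says that, for every countable family of subsets of $[0,1]$, Leb has a countably additive extension to a $\sigma$-algebra containing that family.

If ZFC is consistent, then so is ZFC+CH (Gödel; see Jech 2003, Chapter 13), and so is ZFC+ME (Carlson 1984). Neither result needs large cardinals.

Call a two-player game *win–lose* iff every utility vector is $(1,0)$ or $(0,1)$.

**Theorem 3.1.** *If ZFC is consistent, then it neither proves nor refutes the invariance principle. The same holds for each of (P1)–(P3) when restricted to win–lose games that have equilibria.* (Proof B.4.)

### 3.2. Hide and seek

Let $k=\langle k_n\rangle_{n\ge1}$ be a sequence of integers with $k_n\ge2$ and $k_n\to\infty$. Let $\Gamma_k$ be the win–lose blind game with $B_{1,n}=B_{2,n}=\{1,\dots,k_n\}$ in which player 1 wins iff the two plans agree at infinitely many $n$.

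**Proposition 3.2.** *(a) $\mathrm{Eq}(\Gamma_k)$ is $\{(1,0)\}$ if $\sum_n1/k_n=\infty$, and is $\{(0,1)\}$ otherwise. (b) Under CH, all the games $\Gamma_k$ have isomorphic normal forms.* (Proof B.1.)

With Theorem 3.4 below, this shows that a statement about two specific games is independent of ZFC. The statement is that the games with $2n$ and $2^n$ boxes have isomorphic normal forms.

### 3.3. One normal form for all equilibrium sets

Forcing axioms eliminate many of the isomorphisms which CH creates between reduced products (De Bondt, Farah, and Vignati 2023). One might therefore hope that they restore invariance. The next theorem shows that MA is incompatible with it.

**Theorem 3.3.** *Fix $m\ge2$ and a nonempty Borel set $V_0\subseteq[0,1]^m$. To each Borel normal form $N$ with payoff vectors in $V_0$, one can assign a binary blind game $\Gamma_N$ so that the following hold.*

*(a) $\mathrm{Eq}(\Gamma_N)=\mathrm{Eq}(N)$.*

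*(b) Under MA, all the games $\Gamma_N$ have isomorphic normal forms.*

*(c) If $m=2$ and $V_0=\{v\in[0,1]^2\mid v_1+v_2=1\}$, then each $\Gamma_N$ is constant-sum.* (Proof B.2.)

The games $\Gamma_N$ use $m$ payoff vectors outside $V_0$, but these have probability zero in every equilibrium. To illustrate (c), assume MA and apply the theorem to the constant games and to the game of naming the larger integer. Then one constant-sum normal form belongs to games of every value in $[0,1]$, and also to a game with no equilibrium.

### 3.4. Measure extension

**Theorem 3.4.** *Under ME, equivalent Borel normal forms are mixed-equivalent. In particular, the invariance principle holds.* (Proof B.3.)

The theorem does not say that equivalences are measurable. For instance, every permutation of strategies is an automorphism of a constant game. Rather, each mixed strategy has a Borel counterpart which earns the same payoffs.

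## 4. Duplicate Strategies

Let $N$ be a Borel normal form. A *reduction* of $N$ is its restriction $N|T$ to Borel sets $T_i\subseteq S_i$ such that every member of $S_i$ has a duplicate in $T_i$. Here the retained strategies keep their names and their measurable structure.

Recall that a subset of a Polish space is *analytic* iff it is the projection of a Borel set, and *coanalytic* iff its complement is analytic. A set is $\mathbf\Delta^1_2$ iff both it and its complement are projections of coanalytic sets. The projections can be taken along $\mathbb N^{\mathbb N}$.

**Theorem 4.1.** *The following are equivalent in ZFC.*

*(a) Every $\mathbf\Delta^1_2$ subset of $[0,1]$ is Lebesgue measurable.*

*(b) Every Borel normal form is mixed-equivalent to each of its reductions.*

*(c) Every Borel normal form has the same equilibrium payoffs as each of its reductions.*

*(d) If a two-player zero-sum Borel normal form has an equilibrium, then each of its reductions has a value.* (Proof C.1.)

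Condition (a) fails in Gödel's constructible universe (Jech 2003, Chapter 25). There, deleting duplicates can destroy the value of a game. Condition (a) holds under MA with the negation of CH (Martin and Solovay 1970). There, reductions are harmless, although Theorem 3.3 shows that renaming is not. Since (P3) implies (c), the invariance principle is strictly stronger than (a), provided ZFC is consistent.

## 5. What ZFC Decides

### 5.1. Provable cases

**Proposition 5.1.** *Exactly isomorphic countable games are mixed-equivalent.* (Proof D.1.)

Call a normal form *countably separated* iff each player $i$ has a countable set $Y_i\subseteq S_{-i}$ such that any two strategies giving the same payoff vectors against all of $Y_i$ are duplicates. This holds if $u$ is continuous for Polish topologies on the $S_i$, since $Y_i$ can be any countable dense set. In particular, it holds for countable games whose utilities are discounted sums of bounded rewards.

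**Proposition 5.2.** *If two Borel normal forms are equivalent and one is countably separated, then they are mixed-equivalent.* (Proof D.2.)

For the value, semicontinuity is enough when action sets are finite. In that case each $S_i$ is compact in the product topology.

**Proposition 5.3.** *Consider two equivalent two-player constant-sum Borel games with finite action sets. Suppose that in each game $u_1$ is upper or lower semicontinuous. Then both games have values, and the values are equal.* (Proof D.3.)

Thus among win–lose games with finite action sets and open or closed winning sets, the normal form determines the value. Player 1's winning set in $\Gamma_k$ is a $G_\delta$ set, so independence arises at the next level of the Borel hierarchy.

### 5.2. A refutable case

Definition 2.1 allows only countably many information sets. The following example explains why. Its use of ergodicity follows Simon 2003 and Hellman 2014.

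Let $R$ be a Borel bijection of a standard Borel space $\Omega$, and define $\Gamma(R)$ as follows. Player 1 chooses $(\omega,e)\in\Omega\times\{0,1\}$. Player 2 observes only $\omega$ and chooses $c_2\in\{0,1\}$. Player 3 observes only $R^e(\omega)$ and chooses $c_3\in\{0,1\}$. The utility vector is $(0,1,1)$ if $c_2+c_3\equiv e\pmod 2$, and is $(1,0,0)$ otherwise. Players 2 and 3 use behavior strategies which are Borel functions of their observations.

**Proposition 5.4.** *Let $R$ be the shift $(n,x)\mapsto(n+1,x)$ on $\mathbb Z\times[0,1]$, and let $R'$ be an irrational rotation of the circle. Then $\Gamma(R)$ and $\Gamma(R')$ are exactly isomorphic, and $(0,1,1)$ is an equilibrium payoff of only the first.* (Proof D.4.)

## Appendix A. For Definition of Invariance

Two standard facts will be used repeatedly (Kechris 1995, 18.1 and 21.10). Analytic sets are universally measurable. Further, by the *Jankov–von Neumann theorem*, an analytic subset of a product of two standard Borel spaces contains the graph of a universally measurable function defined on its first projection.

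Say that a relation $R\subseteq Y\times Y'$ between standard Borel spaces *lifts* iff, for every Borel $g{:}\,[0,1]\to Y$, there is $h{:}\,[0,1]\to Y'$ such that

[1] $(g(\omega),h(\omega))\in R$ for all $\omega$, and

[2] $h$ is measurable for some countably additive extension of Leb.

**Lemma A.1.** *Suppose $\rho$ is an equivalence between Borel normal forms $N$ and $N'$, and that each $\rho_i$ and each $\rho_i^{-1}$ lifts. Then $N$ and $N'$ are mixed-equivalent.*

*Proof.* Let $\Pi_i$ be the set of $\pi_i\in\Delta(S_i\times S_i')$ which give probability one to every Borel superset of $\rho_i$. Let $\bar\rho_i\subseteq\Delta(S_i)\times\Delta(S_i')$ consist of the pairs of marginals of members of $\Pi_i$. The two claims show that $\bar\rho$ is an equivalence.

*Claim 1: $\bar\rho_i$ projects onto both factors.* Any $\sigma_i\in\Delta(S_i)$ is the image of Leb under a Borel map $g$. Take $h$ and an extension of Leb as in [1] and [2]. The distribution of $(g,h)$ has first marginal $\sigma_i$, and it belongs to $\Pi_i$ by [1]. The other factor is symmetric.

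*Claim 2: Related profiles give equal payoffs.* Take $\pi_i\in\Pi_i$ with marginals $\sigma_i$ and $\sigma_i'$. We show by induction on $j$ that every Borel superset $D$ of $\rho_1\times\dots\times\rho_j$ has probability one under $\pi_1\otimes\dots\otimes\pi_j$. The case $j=1$ is the definition of $\Pi_1$. For $j>1$, consider the points of $S_j\times S_j'$ at which the section of $D$ has probability one. They form a Borel set, which contains $\rho_j$ by the inductive hypothesis. So this set has $\pi_j$-probability one, and Fubini's theorem completes the step.

Now apply this to the Borel set on which $u(s)=u'(s')$. Integrating yields $u(\sigma)=u'(\sigma')$. $\Box$

**Lemma A.2.** *If an equivalence between Borel normal forms consists of Borel relations, then the forms are mixed-equivalent.*

*Proof.* For Borel $g$, the set $\{(\omega,s_i')\mid(g(\omega),s_i')\in\rho_i\}$ is Borel and projects onto $[0,1]$. The Jankov–von Neumann theorem provides a Lebesgue measurable $h$. So $\rho_i$ lifts, as does $\rho_i^{-1}$, and Lemma A.1 applies. $\Box$

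**Lemma A.3.** *(a) A blind game is equivalent and mixed-equivalent to its plan form. (b) Equivalent blind games have isomorphic normal forms. (c) Every Borel normal form is equivalent and mixed-equivalent to a binary blind game.*

*Proof.* (a). A player's strategy determines her plan, regardless of the other strategies. This map is a continuous surjection. The graphs of these maps form a Borel equivalence, so Lemma A.2 applies.

(b). Each strategy set has cardinality $\mathfrak c$. A plan leaves infinitely many of the player's information sets unreached, and her actions there can be changed freely. So every duplicate class has cardinality exactly $\mathfrak c$. An equivalence matches the duplicate classes bijectively. Choosing a bijection between each two matched classes yields an isomorphism.

(c). Choose Borel surjections $q_i{:}\,C\to S_i$. Give the binary blind game the utility $u(q_1(x_1),\dots,q_m(x_m))$ at the plan profile $x$. The graphs of the $q_i$ form a Borel equivalence between its plan form and $N$. Apply Lemma A.2 and part (a). $\Box$

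**Proof A.4 (for Proposition 2.3).** (P3) implies (P1) by (1).

Assume (P1), and let $\varphi$ be an isomorphism between the normal forms of two binary blind games. Then $(s_1,\dots,s_j)\mapsto(\varphi_1(s_1),\dots,\varphi_j(s_j))$, for $0\le j\le m$, is an exact isomorphism between the one-shot games of those normal forms. This gives (P2).

Assume (P2), and let $N$ and $N'$ be equivalent. Lemma A.3(c) replaces them by equivalent binary blind games without changing either set of equilibrium payoffs. These games have isomorphic normal forms by Lemma A.3(b). This gives (P3). $\Box$

## Appendix B. For Independence

**Proof B.1 (for Proposition 3.2).** (a). Let one player choose uniformly and independently on each day. Against any plan, the agreements on different days are independent events with probabilities $1/k_n$. If $\sum_n1/k_n=\infty$, then almost surely infinitely many occur, so player 1 can guarantee a win. Otherwise almost surely finitely many occur, so player 2 can. The winner's strategy forms an equilibrium with any strategy of the loser, and every equilibrium has the same payoff.

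(b). Let $P=\prod_n\{1,\dots,k_n\}$ and $P'=\prod_n\{1,\dots,k_n'\}$. Call $R\subseteq P\times P'$ *coherent* iff any two members $(x,x')$ and $(y,y')$ satisfy
$$x_n=y_n\iff x_n'=y_n'\quad\text{for all but finitely many }n.\tag{2}$$

*Claim 1: If $R$ is countable and coherent and $x\in P$, then $R\cup\{(x,x')\}$ is coherent for some $x'\in P'$.* If $R$ is empty, any $x'$ will do. Otherwise list $R$, with repetitions allowed, as $\langle(y^j,z^j)\rangle_{j\ge1}$. Let $\ell(n)$ be the largest $\ell<k_n'$ such that
$$(\forall i,j\le\ell)\quad y^i_n=y^j_n\iff z^i_n=z^j_n.$$
This exists since $\ell=1$ qualifies. Coherence and $k'_n\to\infty$ imply $\ell(n)\to\infty$.

If $x_n=y_n^j$ for some $j\le\ell(n)$, set $x_n'=z_n^j$. This does not depend on the choice of $j$. Otherwise choose $x_n'$ outside $\{z_n^j\mid j\le\ell(n)\}$, which is possible since $\ell(n)<k_n'$. In both cases, $x_n=y_n^j\iff x_n'=z_n^j$ for all $j\le\ell(n)$. Since $\ell(n)\to\infty$, the claim follows.

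The claim also holds with $P$ and $P'$ interchanged. Under CH, enumerate both sets in order type $\omega_1$. Build an increasing chain of countable coherent relations by adding, at stage $\xi$, the $\xi$-th member of $P$ to the domain and the $\xi$-th member of $P'$ to the range. Take unions at limits. The final union $R$ is coherent and projects onto both $P$ and $P'$.

By (2), $(R,R)$ is an equivalence between the plan forms of $\Gamma_k$ and $\Gamma_{k'}$. Lemma A.3(a,b) completes the proof. $\Box$

**Proof B.2 (for Theorem 3.3).** The idea is to give each player a password. A player who lists all the other passwords may dictate the payoffs. Lists are null sets, so a random password defeats them. But under MA, one list can cover any set of fewer than $\mathfrak c$ passwords.

Let $v^i\in\mathbb R^m$ give $m+1$ to player $i$ and $-m$ to each other player. Put $V=V_0\cup\{v^1,\dots,v^m\}$. The coordinates of $v^i$ sum to $m+1-m(m-1)\le1$. Hence
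$$\textstyle\sum_iv_i\le m\quad\text{for all }v\in V.\tag{3}$$

Let $G\subseteq C\times C$ be a $G_\delta$ set whose sections $G_a$ include every $G_\delta$ subset of $C$ (Kechris 1995, 22.3). Let $O_a=G_a$ if $\mu(G_a)=0$, and let $O_a=\varnothing$ otherwise. Since $a\mapsto\mu(G_a)$ is Borel, so is $\{(a,r)\mid r\in O_a\}$. Every $O_a$ is null, and every null set lies in some $O_a$.

Given $N$, let $\hat S_i=S_i\times C\times C\times C^{\mathbb N}$. Write $\hat s_i=(s_i,r_i,a_i,b_i)$, and call $r_i$ the *password* and $O_{a_i}$ the *list*. Fix a Borel surjection $q{:}\,C\to V$ and Borel injections $e_i{:}\,\hat S_{-i}\to C$. For $b\in C^{\mathbb N}$ and $y\in\hat S_{-i}$, define
$$\Phi_i(b,y)=q\big(\langle\,\mathbf 1_G(b(\ell),e_i(y))\,\rangle_{\ell\in\mathbb N}\big)\in V.$$
Since $\varnothing$ and $C$ are sections of $G$, there is $b_i^*$ such that $\Phi_i(b_i^*,\cdot)$ is constantly $v^i$.

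Say that $i$ *intervenes* at $\hat s$ iff $r_j\in O_{a_i}$ for all $j\ne i$. Define
$$\hat u(\hat s)=\begin{cases}u(s)&\text{if nobody intervenes,}\\ \Phi_i(b_i,\hat s_{-i})&\text{if $i$ is the lowest-numbered player who intervenes.}\end{cases}$$
Then $\hat N=(\langle\hat S_i\rangle,\hat u)$ is a Borel normal form with payoff vectors in $V$.

For $\sigma_i\in\Delta(S_i)$, let $\sigma_i^\circ$ draw $s_i$ from $\sigma_i$, draw $r_i$ independently from $\mu$, and use an empty list together with $b_i^*$. Call such a strategy *plain*.

*Claim 1: If $r_i$ has distribution $\mu$, then almost surely no $j\ne i$ intervenes. If some player's strategy is plain, then almost surely nobody intervenes.* An intervention by $j$ requires that $r_i$ belong to the null set $O_{a_j}$, and $r_i$ is independent of $a_j$. Further, a player with an empty list never intervenes, because $m\ge2$.

*Claim 2: $\mathrm{Eq}(N)\subseteq\mathrm{Eq}(\hat N)$.* Let $\sigma$ be an equilibrium of $N$. At $\sigma^\circ$, and after any unilateral deviation from it, some player's strategy is plain. So by Claim 1, the payoffs are those of $N$ at the marginals on the sets $S_i$. Hence $\sigma^\circ$ is an equilibrium with payoff $u(\sigma)$.

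*Claim 3: $\mathrm{Eq}(\hat N)\subseteq\mathrm{Eq}(N)$.* Let $\hat\sigma$ be an equilibrium of $\hat N$, and let $\sigma_i$ be the marginal of $\hat\sigma_i$ on $S_i$. Let $K_i$ be the event that $i$ intervenes, and put $K=\bigcup_iK_i$.

Player $i$ can deviate by drawing $\hat s_i$ from $\hat\sigma_i$, replacing $r_i$ by an independent draw from $\mu$, and replacing $b_i$ by $b_i^*$. This does not alter $K_i$, which depends only on $a_i$ and the other passwords. By Claim 1, almost surely nobody else then intervenes. So equilibrium implies
$$\mathbb E[\hat u_i]\ \ge\ \mathbb E\big[(m+1)\mathbf 1_{K_i}+u_i(s)(1-\mathbf 1_{K_i})\big],$$
where expectations are under $\hat\sigma$. Sum over $i$. Off $K$, the two summed integrands are equal. On $K$, the left is at most $m$ by (3), while the right is at least $m+1$ because $u\ge0$. Hence $K$ has probability zero, and $\hat u(\hat\sigma)=u(\sigma)$.

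Finally, for any $\nu_i\in\Delta(S_i)$, the deviation $\nu_i^\circ$ earns $u_i(\nu_i,\sigma_{-i})$ by Claim 1. So $\sigma$ is an equilibrium of $N$.

*Claim 4: Assume MA. Take sets $T_j\subseteq\hat S_j$ of cardinality below $\mathfrak c$, a player $i$, and any function $t{:}\,T_{-i}\to V$. Then some $\hat s_i\notin T_i$ satisfies $\hat u(\hat s_i,y)=t(y)$ for all $y\in T_{-i}$.* Consider the passwords and lists of the members of all the sets $T_j$. By (M1), choose $r_i$ outside all those lists and different from all those passwords. By (M1) again, those passwords form a null set, so choose $a_i$ with $O_{a_i}$ containing them. Then $i$ is the only player who intervenes against any $y\in T_{-i}$.

Next choose $\tilde t{:}\,T_{-i}\to C$ with $q\circ\tilde t=t$. The set $e_i(T_{-i})$ has cardinality below $\mathfrak c$, and $e_i$ is injective. So for each $\ell$, (M2) provides $b_i(\ell)$ such that $\mathbf 1_G(b_i(\ell),e_i(y))=\tilde t(y)_\ell$ for all $y\in T_{-i}$. Thus $\Phi_i(b_i,y)=t(y)$. Any $s_i$ completes the strategy.

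*Claim 5: Under MA, any two of the forms $\hat N$ and $\hat N'$ are isomorphic.* A *partial isomorphism* is a tuple of bijections $\varphi_j{:}\,T_j\to T_j'$ which preserves payoffs on $\prod_jT_j$. Suppose the sets have cardinality below $\mathfrak c$, and take $\hat s_i'\notin T_i'$. Apply Claim 4 to $t(y)=\hat u'(\hat s_i',\varphi_{-i}(y))$. This extends $\varphi$ to a partial isomorphism with $\hat s_i'$ in its range. Symmetrically, any strategy can be added to its domain.

Now enumerate, in order type $\mathfrak c$, all the strategies of all the players in both forms. Begin with empty maps, add each strategy in turn if it is not yet present, and take unions at limits. Before stage $\xi<\mathfrak c$, at most $|\xi|$ pairs have been added. So the construction continues to the end and yields an isomorphism.

*Conclusion.* Let $\Gamma_N$ be a binary blind game obtained from $\hat N$ by Lemma A.3(c). Claims 2 and 3 give (a). Claim 5 and Lemma A.3(b) give (b). For (c), note that $v^1=(3,-2)$ and $v^2=(-2,3)$ also have coordinate sum one. $\Box$

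**Proof B.3 (for Theorem 3.4).** Let $\rho$ be an equivalence, and let $g{:}\,[0,1]\to S_i$ be Borel. By the axiom of choice, there is $h{:}\,[0,1]\to S_i'$ with $(g(\omega),h(\omega))\in\rho_i$ for all $\omega$. Let $\langle B_\ell\rangle_{\ell\in\mathbb N}$ generate the $\sigma$-algebra of $S_i'$. By ME, Leb extends to a $\sigma$-algebra containing every $h^{-1}(B_\ell)$, and $h$ is measurable for this extension. So $\rho_i$ lifts. Likewise $\rho_i^{-1}$ lifts, and Lemma A.1 applies. $\Box$

**Proof B.4 (for Theorem 3.1).** Under ME, (P1)–(P3) hold by Theorem 3.4 and Proposition 2.3.

Under CH, Proposition 3.2 at $k_n=2n$ and $k'_n=2^n$ gives two win–lose games with isomorphic normal forms and different nonempty sets of equilibrium payoffs. These violate (P3). The one-shot games of their normal forms violate (P1), and their binary versions from Lemma A.3(b,c) violate (P2). All of these games are win–lose and have equilibria.

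Both ME and CH are consistent relative to ZFC. $\Box$

## Appendix C. For Duplicate Strategies

**Proof C.1 (for Theorem 4.1).** *(a$\Rightarrow$b).* Let $N|T$ be a reduction, and let $\rho_i$ be the set of duplicate pairs in $S_i\times T_i$. Replacing one coordinate at a time shows that $\rho$ is an equivalence. The relation $\rho_i^{-1}$ lifts, with $h=g$.

To see that $\rho_i$ lifts, take a Borel $g{:}\,[0,1]\to S_i$. The set
$$\{(\omega,t_i)\in[0,1]\times T_i\mid(\forall s_{-i})\ u(g(\omega),s_{-i})=u(t_i,s_{-i})\}$$
is coanalytic and projects onto $[0,1]$. Kondô's theorem says that a coanalytic relation contains a function with the same domain and a coanalytic graph (Kechris 1995, 36.14). Let $h$ be such a function.

For Borel $B\subseteq T_i$, the set $h^{-1}(B)$ is the projection of the coanalytic set $\mathrm{graph}(h)\cap([0,1]\times B)$. Its complement is $h^{-1}(T_i\setminus B)$, which has the same form. So $h^{-1}(B)$ is $\mathbf\Delta^1_2$, and (a) makes $h$ Lebesgue measurable. Lemma A.1 gives (b).

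*(b$\Rightarrow$c$\Rightarrow$d).* The first implication was noted after Definition 2.2. The second holds because a zero-sum form with an equilibrium has a value.

*(d$\Rightarrow$a).* Suppose $D\subseteq[0,1]$ is $\mathbf\Delta^1_2$ and not measurable. Let $\gamma>0$ be its outer measure minus its inner measure. We construct a counterexample to (d).

Put $T_1=[0,1]\times\mathbb N^{\mathbb N}$. Choose coanalytic sets $P_1,P_0\subseteq T_1$ which project onto $D$ and $[0,1]\setminus D$, respectively. The set $A=T_1\setminus(P_0\cup P_1)$ is analytic. It is nonempty, since otherwise $P_1=D\times\mathbb N^{\mathbb N}$, which would make $D$ coanalytic and thus measurable. So $A$ is the image of a continuous map $f{:}\,\mathbb N^{\mathbb N}\to T_1$. For $z\in\mathbb N^{\mathbb N}$, let
$$K_z=\{f(z')\mid z'\le z\text{ coordinatewise}\}\subseteq A.$$

*Claim 1: $\{(t,z)\mid t\in K_z\}$ is closed.* Suppose $z^n\to z$ and $f(w^n)\to t$, with $w^n\le z^n$. Each coordinate of $w^n$ is bounded in $n$. So a subsequence converges to some $w\le z$, and $f(w)=t$.

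*Claim 2: Every $\sigma\in\Delta(T_1)$ satisfies $\sigma(A)=\sup_z\sigma(K_z)$.* The Jankov–von Neumann theorem gives a universally measurable $\psi{:}\,A\to\mathbb N^{\mathbb N}$ with $f\circ\psi=\mathrm{id}_A$. The image of $\sigma|_A$ under $\psi$ is a finite Borel measure, so compact sets carry arbitrarily nearly all of its mass. Each compact set lies in some $\{z'\mid z'\le z\}$, and the preimage of this set under $\psi$ lies in $K_z$.

Now define a zero-sum form $N$. Let $S_1$ be the disjoint union of $T_1$ and $[0,1]$, and let $x(s_1)$ denote the $[0,1]$-coordinate of $s_1$. Let $\mathcal B$ be the countable algebra generated by the subintervals of $[0,1]$ with rational endpoints. Let $S_2=T_2$ be the disjoint union of $\mathbb N^{\mathbb N}$ and $\mathcal B$. Put
$$u_1(s_1,z)=-\mathbf 1_{K_z}(s_1)\quad\text{and}\quad u_1(s_1,B)=\mathrm{Leb}(B)-\mathbf 1_B(x(s_1)).$$
This is Borel by Claim 1.

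*Claim 3: $N$ has an equilibrium, and $N|T$ is a reduction with upper value zero.* Lebesgue measure on the copy of $[0,1]$ earns zero against every $s_2$, and the strategy $B=\varnothing$ earns zero against every $s_1$. So the two form an equilibrium.

Each $x\in[0,1]$ has some $w$ with $(x,w)\in P_0\cup P_1$. Such a pair belongs to no $K_z$, and thus it duplicates $x$. So $N|T$ is a reduction. Against any $\sigma_2$, the supremum of $u_1$ over $T_1$ therefore equals its supremum over $S_1$. Hence the upper value is unchanged.

*Claim 4: The lower value of $N|T$ is at most $-\gamma/3$.* Suppose $\varepsilon>0$ and that $\sigma\in\Delta(T_1)$ earns at least $-\varepsilon$ against every $s_2$. Then $\sigma(K_z)\le\varepsilon$ for all $z$, so Claim 2 implies $\sigma(P_0\cup P_1)\ge1-\varepsilon$. Since $P_0$ and $P_1$ are universally measurable, they have compact subsets $Q_0$ and $Q_1$ with $\sigma(Q_0\cup Q_1)\ge1-2\varepsilon$.

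Let $L_0$ and $L_1$ be the projections of these subsets to $[0,1]$. They are compact, with $L_1\subseteq D$ and $L_0\subseteq[0,1]\setminus D$. Hence
$$\mathrm{Leb}(L_0\cup L_1)\le1-\gamma.\tag{4}$$

Meanwhile, let $\nu$ be the marginal of $\sigma$ on $[0,1]$. The guarantee against $\mathcal B$ says that $\mathrm{Leb}(B)\ge\nu(B)-\varepsilon$ for all $B\in\mathcal B$. By the monotone class theorem, this holds for all Borel $B$. Therefore $\mathrm{Leb}(L_0\cup L_1)\ge1-3\varepsilon$, which by (4) implies $\varepsilon\ge\gamma/3$.

Claims 3 and 4 contradict (d). $\Box$

## Appendix D. For What ZFC Decides

**Proof D.1 (for Proposition 5.1).** Each $\varphi_i$ in (1) re-indexes a countable product and applies bijections between countable factors. So it is a Borel isomorphism, and Lemma A.2 applies. $\Box$

**Proof D.2 (for Proposition 5.2).** Let $\rho$ be an equivalence, and let the sets $Y_i$ witness that $N$ is countably separated. For each $y\in Y_i$, choose $y'\in S'_{-i}$ related to it in each coordinate. Define
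$$\rho_i^*=\{(s_i,s_i')\mid(\forall y\in Y_i)\ u(s_i,y)=u'(s_i',y')\}.$$
This is a Borel superset of $\rho_i$.

Suppose $(s_i,s_i')\in\rho_i^*$ for all $i$, and choose $t_i$ with $(t_i,s_i')\in\rho_i$. Then $s_i$ and $t_i$ give the same payoffs against $Y_i$, so they are duplicates. Hence $u(s)=u(t)=u'(s')$. So $\rho^*$ is a Borel equivalence, and Lemma A.2 applies. $\Box$

**Proof D.3 (for Proposition 5.3).** Define $v^+=\inf_{\sigma_2}\sup_{s_1}u_1$ and $v^-=\sup_{\sigma_1}\inf_{s_2}u_1$, where $\sigma_1$ and $\sigma_2$ have finite support. Both numbers are preserved by equivalences, and the lower and upper values lie between $v^-$ and $v^+$.

By Fan 1953, $\sup\inf=\inf\sup$ for a biaffine function on two convex sets, provided that the maximizer's set is compact and the function is upper semicontinuous on it. Suppose $u_1$ is upper semicontinuous, and apply this to $\Delta(S_1)$ and the finitely supported measures on $S_2$. It shows that the lower value is $v^+$, so the value exists and equals $v^+$. Symmetrically, if $u_1$ is lower semicontinuous, the value is $v^-$.

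It remains to show $v^+\le v^-$ when $u_1$ is upper semicontinuous and $u_1'$ is lower semicontinuous. Define $f$ on $S_1\times S_2'$ by
$$f(s_1,s_2')=u_1(s_1,s_2)=u_1'(s_1',s_2'),$$
for any $s_1'$ related to $s_1$ and any $s_2$ related to $s_2'$. Then $f$ is upper semicontinuous in its first variable and lower semicontinuous in its second.

Such a function is Borel (Kempisty 1929). Indeed, let $\langle B_\ell\rangle$ be a countable base of nonempty open sets for $S_2'$, and put $g_\ell(s_1)=\inf_{s_2'\in B_\ell}f(s_1,s_2')$. Each $g_\ell$ is upper semicontinuous, and $f(s_1,s_2')=\sup\{g_\ell(s_1)\mid s_2'\in B_\ell\}$.

So for all $\sigma_1\in\Delta(S_1)$ and $\sigma_2'\in\Delta(S_2')$, Fubini's theorem gives
$$\inf_{s_2}u_1(\sigma_1,s_2)\ \le\ \int f\,d(\sigma_1\otimes\sigma_2')\ \le\ \sup_{s_1'}u_1'(s_1',\sigma_2').$$
The supremum of the left side is the first game's value $v^+$. The infimum of the right side is the second game's value $v^-$. $\Box$

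**Proof D.4 (for Proposition 5.4).** Each of $R$ and $R'$ has $\mathfrak c$ orbits, all infinite. Matching the orbits and choosing a point in each yields a bijection $\beta$ with $\beta\circ R=R'\circ\beta$. Replacing $\omega$ by $\beta(\omega)$ in every node is an exact isomorphism.

In $\Gamma(R)$, let players 2 and 3 announce the parity of the integer they observe. The payoff is then $(0,1,1)$ whatever player 1 does, so this is an equilibrium payoff.

Suppose an equilibrium of $\Gamma(R')$ gives player 1 zero. Then $c_2+c_3\equiv e$ almost surely after every choice $(\omega,e)$. Let $p_j(\omega)$ be the probability that player $j$ chooses 1 on observing $\omega$. The case $e=0$ implies $p_2(\omega)=p_3(\omega)\in\{0,1\}$. The case $e=1$ then implies $p_2(R'(\omega))=1-p_2(\omega)$. So $\{p_2=1\}$ is a Borel set of measure $1/2$ which is invariant under the irrational rotation $R'\circ R'$. This contradicts ergodicity. $\Box$
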